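# Quantum Markov Decision Processes: Universality and Nonexistence of the Long-Run Value under Feedback with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-dimensional quantum Markov decision processes (q-MDPs) of Saldi, Sanjari and Yüksel when the controller may keep a quantum memory. For classical-state-preserving closed-loop policies with no bound on the memory, we prove that q-MDPs are universal. Every classical MDP with a finite control, finitely many unbounded stacks and costs in $[0,1]$ has exactly the same optimal values as some q-MDP with costs in $[0,1+\varepsilon]$, for all horizons and discount factors. Under these policies, therefore, the normalized values of a q-MDP can oscillate between $0$ and $1$ forever, the finite-horizon and discounted limits can exist and differ, and the optimal average cost cannot be approximated even with an oracle for the halting problem. None of this happens in finite classical MDPs, even partially observed ones. The proof stores a stack in a representation of a group with Kazhdan's property (T). In the other direction, we prove that every q-MDP has a uniform value under open-loop policies, even when the actions are entangled across all times.

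## 1. Introduction

This paper asks whether a finite-dimensional quantum control system has a well-defined optimal cost per unit time.

For finite classical systems the answer is yes. In a finite MDP, the normalized finite-horizon and discounted values converge to the optimal average cost [6]. Rosenberg, Solan and Vieille [18] proved the same for finite partially observed MDPs (POMDPs), with no ergodicity assumption. One says that these models have a *uniform value*. Renault [17] extended the result to nonexpansive problems on precompact state spaces. The uniform value of a POMDP is not computable [16], but finite-memory policies approach it, so its approximation problem is recursively enumerable [8]. Convergence is known to fail in finite zero-sum games with a hidden state [23], where two players oppose each other.

On the quantum side, Barry, Barry and Aaronson [4] and Ying and Ying [22] studied quantum systems driven by classical controllers and proved that certain reachability problems are undecidable. Saldi, Sanjari and Yüksel [19] introduced q-MDPs, in which the policy is itself a quantum channel. They singled out two classes of policies. *Open-loop* policies leave every state of the system unchanged. *Classical-state-preserving closed-loop* policies leave the states of a fixed basis unchanged, and they generalize the policies of a fully observed MDP. The papers [19, 20] treat the discounted cost, and [19] leaves the average cost for future work.

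In [19] these two classes consist of Markov policies. We impose the same constraints on each step of a controller that carries a quantum memory, as in the theory of quantum strategies [13]. This is the quantum counterpart of a history-dependent policy. We show that the classical long-run theory survives for the open-loop class and fails for the closed-loop class.

The reason for the failure is that a fixed finite system can force its controller to maintain an unbounded memory on its behalf. This is a problem of memory checking [7], for which van Dam and Yuan [10] gave a quantum protocol with logarithmic private memory. Closer to our method are the expander tests of Aharonov et al. [1] and Anshu et al. [2], which verify an arbitrarily large entangled state with constant communication or constant memory. We need a test that runs forever, and this raises a new difficulty. A deviation of size $\delta$ is detected with probability of order $\delta^2$. Hence $n$ deviations of size $1/n$ can add up to a large change while being detected with total probability of order $1/n$. We use property (T) to make undetected deviations contract.

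### 1.1. Contributions

- In Section 3, we state the universality theorem (Theorem 3.1). Under closed-loop policies with unbounded memory, finite-dimensional q-MDPs reproduce the values of every MDP with stacks, with no error and no slowdown. We deduce that the limit value need not exist (Corollary 3.2) and that approximating the optimal average cost is $\Sigma^0_2$-hard (Corollary 3.3).
- In Section 4, we construct a device of constant size that operates an unbounded stack with the help of an untrusted party. Its error probability is at most a small multiple of its alarm probability, however long it runs.
- In Section 5, we show how to hide a register from all closed-loop policies, and we complete the proof of Theorem 3.1.
- In Section 6, we prove that open-loop policies with arbitrary memory always have a uniform value (Theorem 6.1).

The following table shows when a uniform value is guaranteed.

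| | Memory of bounded dimension | Unbounded memory |
|---|---|---|
| Open-loop | yes (essentially [17]) | yes (Theorem 6.1) |
| Closed-loop | yes (essentially [17]) | no (Corollary 3.2) |

## 2. Markov Decision Processes with Memory

In this section, we define the classical and quantum models that are compared in the main theorem.

### 2.1. Classical MDPs with Stacks

A *stack MDP* has a finite set $\mathsf Q$ of control states, an initial control state, a finite action set $\mathsf A$, a cost $\hat c:\mathsf Q\times\mathsf A\to[0,1]$, and finitely many stacks. A stack is an infinite sequence over an alphabet $\{0,1\}^m$, initially filled with the blank symbol $0^m$. Given the control state, the action and the top symbols, a stochastic kernel selects the next control state and one instruction for each stack: push a specified symbol, pop, or stay.

A policy $\pi$ chooses each action at random as a function of the entire history. We write $\hat c_t(\pi)$ for the expected cost at time $t$. Two stacks make a tape, so every Turing machine with controlled and random moves is a stack MDP.

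### 2.2. Quantum MDPs and Classes of Policies

A q-MDP [19] consists of finite-dimensional registers $\mathsf X$ and $\mathsf A$, an orthonormal basis $\{|x\rangle\}$ of $\mathsf X$, a quantum channel $\mathcal N:\mathsf{XA}\to\mathsf X$, a Hermitian cost operator $c$ on $\mathsf{XA}$, and an initial state $\rho_0$.

**Definition 2.1.** A *policy* $\gamma$ is a sequence of channels
$$\gamma_t:\mathsf X\mathsf M_t\to\mathsf X\mathsf A\mathsf M_{t+1},\qquad t\ge0,$$
where each memory $\mathsf M_t$ is finite-dimensional and $\mathsf M_0=\mathbb C$.

- The policy is *open-loop* if each $\gamma_t$ is the identity on $\mathsf X$ tensored with a channel $\mathsf M_t\to\mathsf A\mathsf M_{t+1}$.
- It is *classical-state-preserving closed-loop*, or simply *closed-loop*, if the $\mathsf X$-marginal of $\gamma_t(|x\rangle\langle x|\otimes\omega)$ is $|x\rangle\langle x|$ for all $t$, all $x$ and all memory states $\omega$.

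With trivial memories, these are the two classes of [19]. By absorbing Stinespring environments into the memory, we can write each step of a closed-loop policy as an isometry
$$\sum_x|x\rangle\langle x|\otimes V_x. \tag{2.1}$$

At time $t$, the channel $\gamma_t$ produces a state with $\mathsf{XA}$-marginal $\sigma_t$. The cost $c_t(\gamma)=\operatorname{Tr}(c\sigma_t)$ is incurred, and then $\mathcal N$ is applied. We set
$$v_T(\gamma)=\frac1T\sum_{t<T}c_t(\gamma),\qquad v_\beta(\gamma)=(1-\beta)\sum_{t\ge0}\beta^tc_t(\gamma),\qquad v_\infty(\gamma)=\limsup_{T\to\infty}v_T(\gamma).$$
The infima over a given class of policies are denoted by $v_T$, $v_\beta$ and $v_\infty$.

**Definition 2.2.** A class of policies has a *uniform value* if $\lim_{T\to\infty}v_T=\lim_{\beta\uparrow1}v_\beta=v_\infty$.

## 3. A Universality Theorem for q-MDPs

In this section, all values of q-MDPs are taken over the full class of closed-loop policies.

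**Theorem 3.1.** *For every stack MDP and every $\varepsilon>0$, there is a finite-dimensional q-MDP with $0\le c\le(1+\varepsilon)I$ that has the following properties.*

*(a) For every policy $\pi$ of the stack MDP, there is a closed-loop policy $\gamma$ with $c_t(\gamma)=\hat c_t(\pi)$ for all $t$.*

*(b) For every closed-loop policy $\gamma$, there is a policy $\pi$ of the stack MDP with $\hat c_t(\pi)\le c_t(\gamma)$ for all $t$.*

*In particular, the two models have the same $v_T$ for every $T$, the same $v_\beta$ for every $\beta$, and the same $v_\infty$. If $\varepsilon$ and the data of the stack MDP are rational, the q-MDP has algebraic entries and can be computed from them.*

The proof occupies Sections 4 and 5. We first give its consequences.

**Corollary 3.2.** *For every $\varepsilon>0$, each of the following occurs in some q-MDP with $0\le c\le(1+\varepsilon)I$.*

*(a) $\liminf_T v_T=\liminf_\beta v_\beta=0$ and $\limsup_Tv_T=\limsup_\beta v_\beta=1$.*

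*(b) $\lim_Tv_T=1/2$, $\lim_\beta v_\beta=3/4$ and $v_\infty=1$.*

*Proof.* It suffices to find stack MDPs with these values.

(a) Consider a Turing machine that works in stages. In stage $n$, it computes a bit $e_n$ in time polynomial in $n$ and then counts through all binary strings of length $3^n$. The cost of a step is the most recently computed bit.

The $n$th count begins at a time $t_n\le2^{3^{n-1}+O(n)}$. It lasts at least $2^{3^n}$ steps, which exceeds $t_n^2$ for large $n$. Hence $v_T$ at $T=t_n^2$ and $v_\beta$ at $\beta=1-t_n^{-3/2}$ both equal $e_n+o(1)$. Take $e_n=n\bmod2$.

(b) We use the classical example of Lehrer and Sorin [15]. The controller pushes marks at cost $1$ for as long as it likes. The marks are then popped at cost $0$, and afterwards the cost is $1$ forever. If $n$ marks are pushed, the free period is $[n,2n]$ up to a bounded number of steps. Thus $v_T\to1/2$ and $v_\beta\to1-\max_{0\le s\le1}(s-s^2)=3/4$. The average cost tends to $1$ along every trajectory, so $v_\infty=1$. ∎

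**Corollary 3.3.** *Consider q-MDPs with algebraic entries and $0\le c\le2I$. Distinguishing $v_\infty=0$ from $v_\infty=1$ is $\Sigma^0_2$-hard. For the criterion $\inf_\gamma\liminf_Tv_T(\gamma)$, distinguishing $0$ from $1$ is $\Sigma^1_1$-hard.*

*Proof.* Use the machine of Corollary 3.2(a), with $e_n=1$ exactly when a given Turing machine prints at its $n$th step. Then $v_\infty=0$ if that machine prints finitely often, and $v_\infty=1$ otherwise. Printing finitely often is a $\Sigma^0_2$-complete property.

For the second claim, let the actions steer a given nondeterministic machine, and let $e_n=0$ exactly when it is in a marked state at its $n$th step. If some run visits the marked state infinitely often, the value is $0$. Otherwise the cost is eventually $1$ on every trajectory, and the value is $1$ by dominated convergence. The existence of such a run is $\Sigma^1_1$-complete [14]. ∎

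## 4. A Stack Checked by a Finite Quantum Device

In this section, we build a finite device that operates a binary stack with the help of an untrusted *user*. The stack is encoded in a group representation held by the user. For a random vector $\xi$ in a Hilbert space, we write $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$.

### 4.1. Representations That Store a Stack

Let $G$ be the group of $5\times5$ matrices over $\mathbb F_2[y]$ with block form
$$\begin{pmatrix}1&\mathbf a&z\\0&Y&\mathbf b\\0&0&1\end{pmatrix},\qquad Y\in SL_3(\mathbb F_2[y]),$$
and let $e$ be its identity. Block triangular Kazhdan groups with a large center appear, for example, in [9].

A countable group has property (T) if and only if every affine isometric action on a real Hilbert space has a fixed point, or equivalently has bounded orbits [5, Chapter 2]. Such a group is finitely generated.

**Proposition 4.1.** *The group $G$ has property (T).*

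*Proof.* The subgroups $G_1=\{\mathbf b=0,z=0\}$ and $G_2=\{\mathbf a=0,z=0\}$ are isomorphic to $SL_3(\mathbb F_2[y])\ltimes\mathbb F_2[y]^3$. This is a lattice in $SL_3(\mathbb K)\ltimes\mathbb K^3$ for the local field $\mathbb K=\mathbb F_2((y^{-1}))$, so it has property (T) [5, Corollary 1.4.16 and Section 1.7].

Every element of $G$ is the product of an element of $G_2$, an element of $G_1$, and an elementary matrix $E_{15}(z)=[E_{12}(z),E_{25}(1)]$. It is therefore a product of six elements of $G_1\cup G_2$. In any affine isometric action, $G_1$ and $G_2$ have bounded orbits, and hence so does $G$. ∎

Put $\zeta_i=E_{15}(y^i)$ and $\zeta=\zeta_0$. These elements are central involutions. We say that a unitary representation $U$ *stores* the bit sequence $(w_0,w_1,\dots)$ if $U(\zeta_i)=(-1)^{w_i}I$ for all $i$. The trivial representation stores the zero sequence.

Conjugation by $\operatorname{diag}(y,1,1,1,1)$ multiplies $\mathbf a$ and $z$ by $y$. It defines an injective endomorphism $\varphi$ of $G$ with $\varphi(\zeta_i)=\zeta_{i+1}$. The subgroup $\{\mathbf a\equiv0\bmod y\}$ equals $\varphi(G)\times\{e,\zeta\}$ and has index $8$. Fix a set $\mathcal T\ni e$ of representatives of its left cosets. For $g\in G$ and $\tau\in\mathcal T$, there is a unique decomposition
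$$g\tau=\tau'\varphi(k)\zeta^j,\qquad \tau'\in\mathcal T,\quad k\in G,\quad j\in\{0,1\}. \tag{4.1}$$
Given a representation $U$ on $\mathcal K$ and a bit $\alpha$, define the induced representation $U^\alpha$ on $\mathbb C^{\mathcal T}\otimes\mathcal K$ by
$$U^\alpha(g)\big(|\tau\rangle\otimes\xi\big)=(-1)^{\alpha j}\,|\tau'\rangle\otimes U(k)\xi. \tag{4.2}$$
If $U$ stores $(w_0,w_1,\dots)$, then $U\circ\varphi$ stores $(w_1,w_2,\dots)$ and $U^\alpha$ stores $(\alpha,w_0,w_1,\dots)$. Thus restriction performs a pop and induction performs a push.

Fix a finite symmetric generating set $S$ with $e\in S$ and $\zeta S=S$, and let $\mu$ be the uniform law on $S$. The next inequality is the only place where property (T) is used. It is in the spirit of the limiting argument of Shalom [21] and the contraction estimates of Fisher and Margulis [12] for partial actions. Its proof is in the appendix.

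**Proposition 4.2.** *For every sufficiently large $r$, there are a constant $C_0$ and a rational probability law $p$, with support $B=S^r$ and with $p(\zeta g)=p(g)$, for which the following holds. Let $(\xi_g)_{g\in B}$ be vectors in a Hilbert space, let $(W_h)_{h\in B}$ be isometries into a second Hilbert space, and let $\Phi$ map $S^{2r}$ into that space. Then, for independent $g,h\sim p$,*
$$\operatorname{Var}_h\big(\mathbb E_g\Phi(hg)\big)\le\tfrac12\operatorname{Var}_g\xi_g+C_0\,\mathbb E\|W_h\xi_g-\Phi(hg)\|^2 .$$

Fix $r$ so large that $B$ also contains $\varphi(S)$ and every $k$ that occurs in (4.1) with $g\in S$. Fix the corresponding law $p$.

### 4.2. The Device

The device has a private *label* register, initially in the state $\sum_g\sqrt{p(g)}\,|g\rangle$. There are four kinds of step. Each specifies a law $p_{\rm in}$ for the label $g$, a law $q$ for a query $u$, and linear equations on arrays $F(g,u)$.

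| Step | $p_{\rm in}$ | Query $u$ | Equations | New label |
|---|---|---|---|---|
| idle | $p$ | $h\sim p$ | $F(g,h)=F(g',h')$ whenever $hg=h'g'$ | $h$ |
| grow | $\mu$ | $h\sim p$ | $F(g,h)=F(g',h')$ whenever $hg=h'g'$ | $h$ |
| pop | $p$ | $s\sim\mu$ | $F(e,s)=F(\varphi(s),e)$ | $s$ |
| push $\alpha$ | $p$ | $(s,\tau)$ uniform on $S\times\mathcal T$ | $F(e,(s,\tau))=(-1)^{\alpha j}F(k,(e,\tau'))$, where $s\tau=\tau'\varphi(k)\zeta^j$ | $s$ |

A step proceeds as follows.

1. The device prepares $\sum_u\sqrt{q(u)}\,|u\rangle|u\rangle$. It sends the second register, called the *message*, to the user and receives it back.
2. It measures the projection onto the space of vectors $\sum_{g,u}\sqrt{p_{\rm in}(g)q(u)}\,F(g,u)\,|g\rangle|u\rangle|u\rangle$ whose scalar array $F$ satisfies the equations. If this test fails, it announces an *alarm* and stops.
3. Otherwise it erases the message by the map $|u\rangle|u\rangle\mapsto|u\rangle$. It keeps the new label and discards the old one. In a push, it also discards $\tau$.

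Steps are grouped into *cycles* of length $L$. At the start of a cycle, the user gives a classical command. For the commands pop and push $\alpha$, the cycle consists of that step, one grow step and $L-2$ idle steps. For the command stay, it consists of $L$ idle steps.

At the end of each cycle, the device measures the involution $Z:|g\rangle\mapsto|\zeta g\rangle$ on its label. It announces the *readout* $w$ when the eigenvalue is $(-1)^w$. An *error* is a readout that differs from the top bit of the ideal stack, which is obtained from the zero sequence by executing the commands. The user may be any quantum strategy and may stop the device between steps.

**Proposition 4.3.** *There are positive integers $L$ and $C$ with the following properties.*

*(a) The user can avoid all alarms and errors, whatever the commands. It can do so by applying isometries $\sum_u|u\rangle\langle u|\otimes V_u$ to the message and a memory that is finite-dimensional at each time.*

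*(b) Every user that stops within a bounded number of steps satisfies $\mathbb P(\text{error})\le C\,\mathbb P(\text{alarm})$.*

*Proof.* Between steps, we write the joint state of the label and all other registers, including the discarded ones, as
$$\sum_g\sqrt{p_{\rm in}(g)}\,|g\rangle\otimes\psi_g. \tag{4.3}$$
Let $U$ be the representation obtained from the trivial one by the pops and pushes executed so far. It stores the ideal stack. Let $U'$ be the representation after the next step.

(a) The user's memory carries $U$, and the user maintains the relation $\psi_g=U(g)\psi$ for some vector $\psi$. In idle and grow steps it takes $V_h=U(h)$. In a pop it takes $V_s=U(\varphi(s))$. In a push it takes $V_{(s,\tau)}\xi=U^\alpha(s)(|\tau\rangle\otimes\xi)$.

In each case the array $F(g,u)=V_uU(g)\psi$ satisfies the equations; for a push, this is (4.2). The relation then holds again with $U'$. Finally, $\psi_{\zeta g}=(-1)^{w_0}\psi_g$ and $p(\zeta g)=p(g)$, so the readout is correct and does not disturb the state.

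(b) We divide the argument into four parts.

*Bookkeeping.* We may assume that the user applies isometries and obtains its commands and stopping decisions by projective measurements. This time we let $U$ act on the *discarded* $\tau$-registers, whose joint space is exactly the representation space of $U$. All operations of the user then commute with $U$.

For the analysis, we add two operations after each step that raises no alarm. First we apply $\sum_g|g\rangle\langle g|\otimes U(g)$, controlled by the label just discarded, where $U$ is the representation before the step. Then we measure whether that label is in the state $\sum_g\sqrt{p_{\rm in}(g)}\,|g\rangle$. We call a negative outcome a *leak*. Only discarded registers are involved, so the joint law of commands, alarms and readouts is unchanged.

A sequence of measurement outcomes is a *clean branch* if it contains no alarm and no leak. On a clean branch the state is a vector (4.3), whose squared norm is the probability of the branch. Define
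$$b=\operatorname{Var}_{g\sim p_{\rm in}}\big(U(g)\psi_g\big).$$

*One step.* Fix a clean branch. Let $V_u\psi$ be obtained by applying the user's isometry to $|u\rangle\otimes\psi$ and then cyclically shifting the message so that $|u\rangle$ goes to $|0\rangle$. Each $V_u$ is an isometry. In these coordinates, the state before the test is
$$\sum_{g,u}\sqrt{p_{\rm in}(g)q(u)}\,|g,u\rangle\otimes V_u\psi_g .$$
The part that passes the test has the same form, with $V_u\psi_g$ replaced by a vector-valued array $F(g,u)$ that satisfies the equations. The probability of an alarm on this branch is
$$f=\mathbb E\|V_u\psi_g-F(g,u)\|^2 .$$
Write $h$ for the new label, and put
$$\Xi(g,h)=\begin{cases}U'(h)\,U(g)F(g,h)&\text{(idle, grow, pop)},\\ U'(h)\,8^{-1/2}\sum_\tau|\tau\rangle\otimes U(g)F(g,(h,\tau))&\text{(push)}.\end{cases}$$
Just before the leak measurement, the vector attached to $|g,h\rangle$ is $U'(h)^{-1}\Xi(g,h)$. Projecting the discarded label averages this vector over $g$. Hence the leak probability $\ell$ and the new value $b'$ satisfy
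$$\ell=\mathbb E_h\operatorname{Var}_g\Xi,\qquad b'=\operatorname{Var}_h\mathbb E_g\Xi,\qquad \ell+b'=\operatorname{Var}\Xi .$$

Write $\xi\approx\xi'$ when $\|\xi-\xi'\|$ is at most $\sqrt{b+f}$ times a constant that depends only on $S$, $r$ and $p$. We have $U(g)\psi_g\approx\psi_e$ and $F(g,u)\approx V_u\psi_g$. Since $V_u$ commutes with $U(g)$, it follows that
$$U(g)F(g,u)\approx F(e,u). \tag{4.4}$$
We now show that $\Xi$ is approximately constant.

- In an idle or grow step, $\Xi(g,h)\approx U(h)F(e,h)$. If $s\in S$ and $h,hs\in B$, then
$$U(hs)F(e,hs)=U(h)U(s)F(s,h)\approx U(h)F(e,h).$$
Every element of $B$ is reached from $e$ by $r$ such moves, so $\Xi(g,h)\approx F(e,e)$.
- In a pop,
$$\Xi(g,s)\approx U(\varphi(s))F(e,s)=U(\varphi(s))F(\varphi(s),e)\approx F(e,e).$$
- In a push, the sign in (4.2) cancels the sign in the equations. The map $\tau\mapsto\tau'$ is a bijection, so (4.4) gives
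$$\Xi(g,s)\approx8^{-1/2}\sum_\tau|\tau'\rangle\otimes U(k)F(k,(e,\tau'))\approx8^{-1/2}\sum_{\tau'}|\tau'\rangle\otimes F(e,(e,\tau')).$$

Thus there is a constant $C_1\ge\max(1,C_0)$ such that every step satisfies
$$\ell+b'\le C_1(b+f). \tag{4.5}$$
In an idle step, $\Xi(g,h)$ depends only on $hg$. Apply Proposition 4.2 with $\xi_g=U(g)\psi_g$, $W_h=U(h)V_h$ and $\Phi(hg)=\Xi(g,h)$. This gives
$$b'\le\tfrac12b+C_1f. \tag{4.6}$$

*Readouts.* Let $P$ be the projection onto the vectors (4.3) for which $U(g)\psi_g$ is constant. Then $b$ is the squared distance from the state to the range of $P$. That range lies in the eigenspace of $Z$ that gives the correct readout. So a wrong readout has probability at most $b$. Moreover, $P$ commutes with $Z$, so the readout preserves the sum of $b$ over its outcomes. The user's measurements also preserve this sum.

*Summation.* Let $b_t$ be the sum of $b$ over the clean branches that have completed $t$ steps. Let $f_t$ and $\ell_t$ be the corresponding sums for the next step. Then $b_0=0$, and (4.5) and (4.6) give
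$$b_{t+1}\le\lambda_tb_t+C_1f_t .$$
Here $\lambda_t=C_1$ in the first two steps of a cycle, and $\lambda_t=1/2$ otherwise.

Choose $L$ so that $C_1^2\,2^{-(L-2)}\le1/2$. The product of any $L$ consecutive $\lambda_t$ is then at most $1/2$. Hence $\sum_tb_t\le C_2\sum_tf_t$ for a constant $C_2$ that is independent of the user and the horizon. An error either follows a leak or occurs on a clean branch. Using (4.5) once more, we obtain
$$\mathbb P(\text{error})\le\sum_t\ell_t+\sum_tb_t\le C\sum_tf_t\le C\,\mathbb P(\text{alarm}).\qquad∎$$

### 4.3. Reducing the Constant

A *checked stack* consists of $n$ devices that run in parallel and receive the same commands. It raises an alarm if one of the devices does or if their readouts disagree. Otherwise it announces the common readout. Proposition 4.3(a) continues to hold.

**Proposition 4.4.** *Let $\delta>0$, and let $n$ satisfy $(1+1/C)^n\ge1+1/\delta$. Every user of the checked stack that stops within a bounded number of steps satisfies $\mathbb P(\text{error})\le\delta\,\mathbb P(\text{alarm})$.*

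*Proof.* We use the following theorem of Gutoski and Watrous [13, Theorem 9]. If a measuring strategy with finitely many rounds has an outcome represented by the positive operator $Q$, then the largest probability of forcing that outcome is the least $\lambda$ such that $Q\le\lambda R$ for the representation $R$ of some strategy. Since then $Q^{\otimes n}\le\lambda^nR^{\otimes n}$, the outcome can be forced in all of $n$ parallel copies with probability at most $\lambda^n$.

Fix the horizon. Give a single device the score $0$ if it raises an alarm, $1+1/C$ if it makes an error and raises no alarm, and $1$ otherwise. By Proposition 4.3(b), its expected score is at most $1$ against every user. Let the device record the commands and finally accept with probability equal to its score divided by $1+1/C$. The quoted theorem shows that the expected product of the $n$ scores is at most $1$.

We may assume that the user of the checked stack stops at the first error or alarm, because this preserves $\mathbb P(\text{error})$ and does not increase $\mathbb P(\text{alarm})$. At an error, all $n$ scores then equal $1+1/C$. Therefore
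$$1\ge1-\mathbb P(\text{alarm})+\big((1+1/C)^n-1\big)\mathbb P(\text{error}).\qquad∎$$

## 5. Proof of the Universality Theorem

The devices need private registers, whereas a closed-loop policy acts on the whole system and may even measure it completely. We first deal with this point.

Suppose that $\mathsf X=\mathsf{OR}$, where $\mathsf O$ has a fixed basis. Call a policy *restricted* if it acts as the identity on $\mathsf R$ and is closed-loop on $\mathsf O$. The following result uses an idea from quantum authentication [3]. The difference is that here the key must be stored in the system under attack. The proof is in the appendix.

**Proposition 5.1.** *Consider a q-MDP on $\mathsf{OR}$ with $0\le c\le\kappa I$, and let $0<\delta<1$. There is a second q-MDP, with $0\le c'\le\kappa(1-\delta)^{-1}I$, that has the following properties.*

*(a) For each restricted policy $\gamma$ of the first, there is a closed-loop policy $\gamma'$ of the second with $c'_t(\gamma')=c_t(\gamma)$ for all $t$.*

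*(b) For each closed-loop policy $\gamma'$ of the second, there is a restricted policy $\gamma$ of the first with $c_t(\gamma)\le c_t'(\gamma')$ for all $t$.*

*Proof of Theorem 3.1.* By Proposition 5.1, it suffices to prove the theorem for restricted policies, with costs bounded by $\kappa=1+\varepsilon/2$.

*Buffers.* A checked stack executes only one command every $L$ steps. We remove this slowdown by the standard method of buffering. Each stack of the MDP is represented by a finite buffer that holds its top symbols, followed by blocks of $L$ symbols. The $mL$ bits of a block are kept in $mL$ separate checked stacks.

Initially the buffer holds $2L$ blanks, and the first command is stay. At the end of each cycle we proceed as follows.

- If the buffer has fewer than $2L$ symbols, we append the block just read to its bottom, and the next command is pop.
- If it has at least $3L$ symbols, we remove the bottom $L$ symbols, and the next commands push them.
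- Otherwise the next command is stay.

The buffer length lies in $[2L,3L)$ at the start of each cycle and in $[L,4L)$ at all times. Until an error occurs, the buffer followed by the ideal contents of the checked stacks, with the current commands executed, is the stack being simulated.

Let $N$ be the total number of checked stacks. Choose them according to Proposition 4.4 with $\delta=\varepsilon/(2N)$.

*The q-MDP.* The register $\mathsf R$ holds the labels and the retained copies of the queries. The register $\mathsf O$ holds all messages and a classical control word. This word contains the control state of the MDP, the buffers, the latest stack instructions, the position in the cycle, the current commands, and a flag marked *alive* or *dead*. The action register has basis $\mathsf A$. The cost operator is diagonal, with value $\hat c$ of the control state and action when alive, and value $\kappa$ when dead.

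The channel $\mathcal N$ measures the control word and the action. A dead system stays dead. Otherwise $\mathcal N$ samples a transition of the stack MDP from fresh randomness, using the top symbols in the buffers, and updates the control word. It also completes the current step of every checked stack, including the readout if a cycle ends. Any alarm makes the system dead. If there is no alarm, $\mathcal N$ adjusts the buffers when a cycle ends and prepares the next queries. The initial state is alive, with the first queries prepared.

*Part (a).* The controller records the successive control words and its own actions, so it knows the history of the stack MDP. It draws its action according to $\pi$ and answers the messages as in Proposition 4.3(a). These operations are controlled by the basis of $\mathsf O$, so the policy is restricted. No alarm or error occurs, and the costs agree.

*Part (b).* Fix a restricted policy $\gamma$. It cannot alter the control word. From the viewpoint of one checked stack, the controller and the rest of the system together form a user.

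Let $D_t$ be the event that the system is dead at time $t$. Let $E_t$ be the event that an error occurs in the first $t$ steps. Proposition 4.4 and a union bound give $\mathbb P(E_t)\le(\varepsilon/2)\mathbb P(D_t)$. Hence
$$\mathbb P(D_t\cup E_t)\le\kappa\,\mathbb P(D_t).$$

Define a trajectory of the stack MDP as follows. As long as $D_t\cup E_t$ has not occurred, use the action measured by $\mathcal N$ and the transition sampled by $\mathcal N$ at time $t$. Afterwards, use a fixed action and independently sampled transitions. Conditionally on the past states and actions, each transition has the correct law. The trajectory is therefore generated by a policy $\pi$, namely the conditional law of each action given its history. Writing $\hat C_t$ for its cost at time $t$, we get
$$\hat c_t(\pi)\le\mathbb E\big[\hat C_t;\,(D_t\cup E_t)^c\big]+\kappa\,\mathbb P(D_t)\le c_t(\gamma).$$

Finally, $S$, $\mathcal T$, $p$, $L$ and $C$ are fixed once and for all. The remaining constructions, including that of Proposition 5.1, are explicit and involve only algebraic numbers when the data are rational. This proves the computability claim. ∎

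## 6. Classes of Policies with a Uniform Value

In this section, we show that the failure in Corollary 3.2 requires both feedback and unbounded memory. Part (a) below is essentially a case of Renault's theorem [17]. In part (b), the joint states of system and memory no longer lie in a fixed finite-dimensional space, and we use a recovery map to make up for this.

**Theorem 6.1.** *In every q-MDP, each of the following classes has a uniform value:*

*(a) the closed-loop policies, or the open-loop policies, with $\dim\mathsf M_t\le d$ for all $t$, where $d$ is fixed;*

*(b) all open-loop policies.*

*Proof.* Normalize the cost so that $0\le c\le I$, and put $v=\liminf_Tv_T$. The identity
$$v_\beta(\gamma)=(1-\beta)^2\sum_{T\ge1}T\beta^{T-1}v_T(\gamma)$$
shows that all limit points of $v_\beta$ lie in $[v,v_\infty]$. The same is true of $v_T$. It therefore suffices to prove that $v_\infty\le v$.

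Fix $\varepsilon>0$. We claim that for each $n$ there are a policy $\gamma^n$ in the class and a time $t_n$ with
$$\frac1j\sum_{t=t_n}^{t_n+j-1}c_t(\gamma^n)\le v+2\varepsilon\qquad(1\le j\le n). \tag{6.1}$$
To see this, take a large $T$ and a policy with $v_T(\gamma^n)\le v+\varepsilon$. Let $t_n$ maximize $\sum_{t<s}(c_t(\gamma^n)-v-2\varepsilon)$ over $0\le s\le T$. The maximum is nonnegative, while the sum at $s=T$ is at most $-\varepsilon T$. Thus $T-t_n\ge\varepsilon T/(1+2\varepsilon)\ge n$, and maximality gives (6.1).

(a) Embed all memories in $\mathbb C^d$. Along a subsequence, the joint state of system and memory at time $t_n$ converges, and so does each channel $\gamma^n_{t_n+j}$. Started from the limit state, the limit channels have all average costs at most $v+2\varepsilon$.

Choose $n$ for which the state at time $t_n$ is within $\varepsilon$ of the limit in trace norm. Follow $\gamma^n$ until time $t_n$, and then use the limit channels. Channels contract the trace norm, so $v_\infty\le v+3\varepsilon$.

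(b) An open-loop policy can generate its actions in advance, and it acts on the system only through the consistent family of their joint states. Conversely, every consistent family of states on $\mathsf A_1\cdots\mathsf A_j$, $j\ge1$, comes from such a policy. Indeed, let the memory purify the actions issued so far, and use the isometric equivalence of purifications.

Let $\Omega_j^n$ be the joint state, under $\gamma^n$, of the system at time $t_n$ and the next $j$ actions. Along a subsequence, $\Omega^n_j\to\Omega_j$ for every $j$. Feeding the actions of the consistent family $(\Omega_j)$ to the system gives all average costs at most $v+2\varepsilon$.

The mutual information $I(\mathsf X:\mathsf A_1\cdots\mathsf A_j)_\Omega$ is nondecreasing in $j$ and is at most $2\log_2\dim\mathsf X$. So for every $\delta>0$ there is a $k$ with
$$I(\mathsf X:\mathsf A_{k+1}\cdots\mathsf A_j\mid\mathsf A_1\cdots\mathsf A_k)_\Omega\le\delta\qquad\text{for all }j>k.$$
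The theorem of Fawzi and Renner [11] states that if $I(\mathsf X:\mathsf C\mid\mathsf B)_\omega\le\delta$, then some channel $\mathcal R:\mathsf B\to\mathsf{BC}$ satisfies
$$\|\omega_{\mathsf{XBC}}-(\mathrm{id}\otimes\mathcal R)\omega_{\mathsf{XB}}\|_1\le2\sqrt{1-2^{-\delta}}.$$
For small $\delta$, we thus obtain channels $\mathcal R_j$ from $k$ actions to $j$ actions with
$$\|(\mathrm{id}\otimes\mathcal R_j)\Omega_k-\Omega_j\|_1\le\varepsilon. \tag{6.2}$$
By a diagonal argument, we may replace $\mathcal R_j$ by the limit, along a common subsequence $j'\to\infty$, of $\mathcal R_{j'}$ with all but its first $j$ outputs traced out. The new channels are consistent in $j$ and still satisfy (6.2).

Choose $n$ with $\|\Omega^n_k-\Omega_k\|_1\le\varepsilon$. Generate the first $t_n+k$ actions of $\gamma^n$, and apply $\mathcal R_j$ to the last $k$ of them. As $j$ varies, this gives a consistent family and hence an open-loop policy. Under this policy, the joint state of the system at time $t_n$ and the next $j$ actions is within $2\varepsilon$ of $\Omega_j$, for every $j$. Hence $v_\infty\le v+4\varepsilon$. ∎

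In the example of Corollary 3.2(a), the values for any fixed memory dimension converge, and their limit must be at least $1$. Along a sequence of discount factors, Markov closed-loop policies therefore lose almost the whole range of the cost, and so do closed-loop policies with any fixed memory dimension. This does not conflict with the verification theorem of [19], which concerns unconstrained channels.

## 7. Concluding Remarks

Under closed-loop policies with unbounded quantum memory, a finite-dimensional q-MDP can have exactly the values of a controlled Turing machine. No general vanishing-discount or Tauberian theorem can hold for this class. Nor can finite classical models approximate its values uniformly in the discount factor, since their values converge. Removing the feedback or bounding the memory restores the uniform value.

### 7.1. Future Research Directions

The constants in Proposition 4.2 come from compactness, so we have no numerical bound on the dimension in Corollary 3.2. It would be interesting to find the smallest dimension in which convergence fails. We also do not know whether open-loop policies with bounded memory always approach the uniform value of Theorem 6.1(b).

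## 8. Appendix

### 8.1. Proof of Proposition 4.2

We regard all Hilbert spaces as real. For a finitely supported law $\nu$ and independent $g,h\sim\nu$, write
$$A_\nu(\Phi)=\operatorname{Var}_h\mathbb E_g\Phi(hg),\qquad D_\nu(\Phi)=\operatorname{Var}_g\Phi(g).$$
Both quantities are continuous functions of finitely many pairwise distances between values of $\Phi$.

*Step 1: exact orbits.* Since $S$ is symmetric and contains $e$, property (T) gives a $\lambda<1$ with the following property. In every orthogonal representation $O$, the operator $M=\mathbb E_{s\sim\mu}O(s)$ has norm at most $\lambda$ on the complement of the invariant vectors. Choose $k_0\ge1$ with $\lambda^{2k_0}\le1/17$, and put $\nu=\mu^{*k_0}$.

Suppose that $\Phi$ is defined on all of $G$ and that
$$\|\Phi(hg)-\Phi(hg')\|=\|\Phi(g)-\Phi(g')\| \tag{8.1}$$
for all $h,g,g'$. The maps $\Phi(g)\mapsto\Phi(hg)$ extend to an affine isometric action on the closed affine span of $\Phi(G)$, and this action has a fixed point. So, up to an additive constant, $\Phi(g)=O(g)\xi$ with $\xi$ orthogonal to the invariant vectors. Then
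$$A_\nu(\Phi)\le\|M^{k_0}\xi\|^2\le\tfrac1{17}\|\xi\|^2,\qquad D_\nu(\Phi)=\|\xi\|^2-\|M^{k_0}\xi\|^2\ge\tfrac{16}{17}\|\xi\|^2 .$$
Thus $A_\nu\le D_\nu/16$.

*Step 2: local orbits.* Call $\Phi$ an *$r$-orbit* if it is defined on $S^{2r}$ and satisfies (8.1) for $h,g,g'\in S^r$. By the triangle inequality,
$$\|\Phi(g)-\Phi(e)\|\le|g|\max_{s\in S}\|\Phi(s)-\Phi(e)\|,$$
where $|g|$ is the word length. A nonconstant $r$-orbit can therefore be normalized so that $\Phi(e)=0$ and $\max_s\|\Phi(s)\|=1$. It then satisfies
$$\|\Phi(g)\|\le|g|,\qquad D_\nu(\Phi)\ge\min_{s\in S}\nu(s)^2>0. \tag{8.2}$$

We claim that for all large $r$, every $r$-orbit satisfies $A_\nu\le D_\nu/8$. Otherwise, take normalized counterexamples with $r\to\infty$. By (8.2), their Gram kernels converge pointwise along a subsequence. The limit is the Gram kernel of a map on $G$ that satisfies (8.1) and has $A_\nu\ge D_\nu/8>0$. This contradicts Step 1.

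*Step 3: full support.* Fix such an $r$, and let $p=(1-\theta)\nu+\theta\,\mathrm{Unif}(S^r)$. This law is invariant under multiplication by $\zeta$. By (8.2), $A_p\to A_\nu$ and $D_p\to D_\nu$ uniformly over normalized $r$-orbits as $\theta\to0$, and $D_\nu$ is bounded away from zero on them. For a small rational $\theta>0$, we therefore have
$$A_p\le D_p/4\quad\text{for all $r$-orbits.} \tag{8.3}$$

*Step 4: approximate orbits.* Suppose that no constant $C_0$ works. After rescaling, there are $\xi^n$, $W^n$ and $\Phi_n$ with
$$A_p(\Phi_n)=1,\qquad\operatorname{Var}\xi^n_g\le2,\qquad\mathbb E\|W^n_h\xi^n_g-\Phi_n(hg)\|^2\le1/n.$$
The law $p$ has full support on $B$, and the $W_h^n$ are isometries. Hence, for all $h,g,g'\in B$,
$$\|\Phi_n(hg)-\Phi_n(hg')\|-\|\xi^n_g-\xi^n_{g'}\|\to0 .$$
In particular, the maps $\Phi_n-\Phi_n(e)$ are uniformly bounded. Along a subsequence, their Gram matrices converge to that of an $r$-orbit with $A_p=1$ and $D_p\le2$. This contradicts (8.3). ∎

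### 8.2. Proof of Proposition 5.1

*A family of bases.* By padding, we may assume that $\mathsf R$ consists of $n\ge1$ qubits. Take an integer $m\ge2/\delta$, and let $\mathsf E=\mathsf E_1\cdots\mathsf E_m$, where each $\mathsf E_i$ has $n$ qubits.

Let $J$ be the set of pairs $j=(i,\Lambda)$, where $1\le i\le m$ and $\Lambda$ is a maximal commuting set of Pauli strings on the $n(m-1)$ qubits of $\mathsf E$ outside $\mathsf E_i$. Let $\mathcal P_j$ be the set of Pauli strings $Q$ on $\mathsf E$ whose restriction to those qubits lies in $\Lambda$. For $Q\in\mathcal P_j$, let $P_{j,Q}$ be the restriction of $Q$ to $\mathsf E_i$, regarded as an operator on $\mathsf R$.

The $2^{n(m+1)}$ operators $P_{j,Q}\otimes Q$ commute and are linearly independent. They therefore span the operators that are diagonal in some orthonormal basis $\mathcal B_j$ of $\mathsf{RE}$.

A string $Q\ne I$ is trivial outside $\mathsf E_i$ for at most one $i$. By Clifford symmetry, a nontrivial string on $n(m-1)$ qubits lies in a fraction $1/(2^{n(m-1)}+1)\le1/m$ of the sets $\Lambda$. Hence
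$$|\{j:Q\in\mathcal P_j\}|\le\delta|J|\qquad(Q\ne I). \tag{8.4}$$

*The second q-MDP.* Its state space is $(\mathsf O\otimes\mathbb C^J\otimes\mathsf R\otimes\mathsf E)\oplus\mathbb C|\bot\rangle$. Its distinguished basis consists of $|\bot\rangle$ and the vectors $|o\rangle|j\rangle|\phi\rangle$, where $|o\rangle$ is in the basis of $\mathsf O$ and $|\phi\rangle\in\mathcal B_j$.

To *encode* a state of $\mathsf{OR}$, attach the uniform superposition $|+\rangle\in\mathbb C^J$ and the maximally mixed state of $\mathsf E$. The initial state is the encoding of $\rho_0$. Let $\Pi$ project onto the part of the first summand in which $\mathbb C^J$ is in the state $|+\rangle$.

The transition channel measures $\Pi$. On failure, it outputs $\bot$. On success, it discards $\mathbb C^J$ and $\mathsf E$, applies $\mathcal N$, and encodes the result. The cost is
$$c'=\Pi c\Pi+\frac{\kappa}{1-\delta}(I-\Pi).$$
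A restricted policy, extended by the identity on the new registers, preserves the new basis and never fails the test. This proves (a).

*One step of a closed-loop policy.* By (2.1), such a step acts on the first summand as an isometry
$$\sum_j|j\rangle\langle j|\otimes\sum_{Q\in\mathcal P_j}P_{j,Q}\otimes Q\otimes D_{j,Q}.$$
Here $D_{j,Q}:\mathsf{OM}_t\to\mathsf{OAM}_{t+1}$ is block diagonal in the basis of $\mathsf O$. Taking the normalized trace over $\mathsf{RE}$ in the isometry condition gives $\sum_QD_{j,Q}^*D_{j,Q}=I$ for each $j$.

Now encode, apply this isometry, project onto $|+\rangle$ and discard $\mathsf E$. Pauli strings are orthogonal and $\mathsf E$ starts maximally mixed, so the resulting map has Kraus operators
$$K_Q=\frac1{|J|}\sum_{j:\,Q\in\mathcal P_j}P_{j,Q}\otimes D_{j,Q}.$$
In particular, $K_I=I_{\mathsf R}\otimes D$, where $D=|J|^{-1}\sum_jD_{j,I}$. By (8.4) and two applications of the Cauchy–Schwarz inequality,
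$$\sum_{Q\ne I}K_Q^*K_Q\le\frac\delta{|J|}\sum_jI_{\mathsf R}\otimes\big(I-D_{j,I}^*D_{j,I}\big)\le\delta\,(I-K_I^*K_I).$$
The operator that gives the probability of failing the test thus satisfies
$$I-\sum_QK_Q^*K_Q\ge(1-\delta)(I-K_I^*K_I). \tag{8.5}$$

*Comparison of costs.* Define a restricted policy $\gamma$ as follows. At each time, it performs the instrument with operators $D$ and $(I-D^*D)^{1/2}$. After the second outcome, it replaces its memory by a fixed state and issues a fixed action. Both operators are block diagonal in the basis of $\mathsf O$, so $\gamma$ is restricted.

Consider the branch on which $K_I$ is applied at all times $0,\dots,t$. It gives the same subnormalized state $\chi_t$ of $\mathsf{ORA}$ in both processes. Put $\eta_t=1-\operatorname{Tr}\chi_t$. In the first process,
$$c_t(\gamma)\le\operatorname{Tr}(c\chi_t)+\kappa\eta_t .$$
In the second process, (8.5) shows that at each time at least a fraction $1-\delta$ of the mass leaving this branch fails the test. That mass pays $\kappa/(1-\delta)$ at that time and at all later times, because a closed-loop policy preserves $\bot$. All other costs are nonnegative, so
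$$c'_t(\gamma')\ge\operatorname{Tr}(c\chi_t)+\kappa\eta_t .$$
This proves (b). ∎

## References

[1] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, *Local tests of global entanglement and a counterexample to the generalized area law*, Proc. FOCS, 2014.

[2] A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, and X. Tan, *Depth-1 expanders on the unitary group and applications*, arXiv:2609.01605, 2026.

[3] H. Barnum, C. Crépeau, D. Gottesman, A. Smith, and A. Tapp, *Authentication of quantum messages*, Proc. FOCS, 2002.

[4] J. Barry, D. T. Barry, and S. Aaronson, *Quantum partially observable Markov decision processes*, Phys. Rev. A, 90 (2014), 032311.

[5] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[6] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist., 33 (1962).

[7] M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor, *Checking the correctness of memories*, Algorithmica, 12 (1994).

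[8] K. Chatterjee, R. Saona, and B. Ziliotto, *Finite-memory strategies in POMDPs with long-run average objectives*, Math. Oper. Res., 47 (2022).

[9] Y. de Cornulier, *Finitely presentable, non-Hopfian groups with Kazhdan's property (T) and infinite outer automorphism group*, Proc. Amer. Math. Soc., 135 (2007).

[10] W. van Dam and Q. Yuan, *Quantum online memory checking*, arXiv:1002.2970.

[11] O. Fawzi and R. Renner, *Quantum conditional mutual information and approximate Markov chains*, Comm. Math. Phys., 340 (2015).

[12] D. Fisher and G. Margulis, *Almost isometric actions, property (T), and local rigidity*, Invent. Math., 162 (2005).

[13] G. Gutoski and J. Watrous, *Toward a general theory of quantum games*, Proc. STOC, 2007; arXiv:quant-ph/0611234.

[14] D. Harel, *Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness*, J. ACM, 33 (1986).

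[15] E. Lehrer and S. Sorin, *A uniform Tauberian theorem in dynamic programming*, Math. Oper. Res., 17 (1992).

[16] O. Madani, S. Hanks, and A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence, 147 (2003).

[17] J. Renault, *Uniform value in dynamic programming*, J. Eur. Math. Soc., 13 (2011).

[18] D. Rosenberg, E. Solan, and N. Vieille, *Blackwell optimality in Markov decision processes with partial observation*, Ann. Statist., 30 (2002).

[19] N. Saldi, S. Sanjari, and S. Yüksel, *Quantum Markov decision processes: General theory, approximations, and classes of policies*, SIAM J. Control Optim., 63 (2025), pp. 1156–1183.

[20] N. Saldi, S. Sanjari, and S. Yüksel, *Quantum Markov decision processes Part II: Optimal solutions and algorithms*, arXiv:2402.14651.

[21] Y. Shalom, *Rigidity of commensurators and irreducible lattices*, Invent. Math., 141 (2000).

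[22] S. Ying and M. Ying, *Reachability analysis of quantum Markov decision processes*, Inform. and Comput., 263 (2018), pp. 31–51.

[23] B. Ziliotto, *Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$*, Ann. Probab., 44 (2016).
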